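# Recovering the Determinant of the Laplace Operator from Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the zeta-regularized determinant of the Laplace-Beltrami operator $\Delta$ on any closed connected smooth $k$-manifold appears in the asymptotics of the determinant of the normalized Gaussian graph Laplacian of a point cloud. As the bandwidth $h$ tends to zero, the logarithm of the product of the nonzero eigenvalues equals $\log\det_\zeta\Delta+\zeta(0)\log h^2$, plus finitely many integrals of local curvature invariants with universal coefficients, plus $o(1)$. For uniform Poisson samples this holds in expectation as soon as the number of points in a ball of radius $h$ grows faster than $\log(1/h)$. For arbitrary $\varepsilon$-samplings of a submanifold of $\mathbb R^d$, with area weights, it holds deterministically when $\varepsilon=o(h^{k+1})$. In odd dimensions no local term is of order one. For surfaces we compute the deterministic expansion explicitly, and we obtain Polyakov's formula as a limit of expected logarithms of normalized weighted spanning tree counts.

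## 1 Introduction

A point cloud sampled from a manifold carries a natural weighted graph, whose Laplacian is the usual substitute for the Laplace-Beltrami operator $\Delta$. Belkin, Sun and Wang [2] showed that a Gaussian kernel combined with local area weights approximates $\Delta$ on any sufficiently dense sample. They estimated areas numerically from the heat trace of their matrix, and proposed the recovery of spectral invariants as a direction for further study.

Area and total scalar curvature are integrals of local quantities, and can be estimated without a Laplacian. The basic spectral invariant that is not of this kind is the *zeta-regularized determinant* $\det_\zeta\Delta$ of Ray and Singer [20]. It underlies analytic torsion and the partition function of the free field. On a surface, its maximizers among conformal metrics of given area have constant curvature [18].

The graph Laplacian has a determinant as well. The product of its nonzero eigenvalues is, by Kirchhoff's theorem, a weighted count of spanning trees. Spectral convergence does not relate the two determinants. At bandwidth $h$, only $o(h^{-k})$ eigenvalues of the matrix approximate those of $\Delta$. The logarithm of the product has order $h^{-k}$ and is dominated by the other eigenvalues, while the quantity sought has order one.

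In this paper we prove that the two determinants nevertheless agree, up to a power of $h$ and finitely many local curvature integrals.

**Prior work.** Eigenvalues of graph Laplacians converge for weighted nets [3] and for random samples [10, 5]. Divol [7] recently bounded the relative sampling error for eigenvalues up to order $h^{-2}$. Summing bounds of this kind over the spectrum of a sparse graph gives an error that diverges.

The leading term of the logarithm of the spanning tree count is understood in great generality, by work of Lyons [15]. The term of order one has been identified for periodic lattices in flat geometry:

- rectangles and two-dimensional tori, by Duplantier and David [8];
- rectilinear domains, by Kenyon [13];
- flat tori of any dimension, by Chinta, Jorgenson and Karlsson [6];
- flat surfaces with conical points, by Finski [9] and by Izyurov and Khristoforov [12].

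Variable coefficients on the circle are treated in [4], and lattice operators attached to metrics on a rectangle in [21]. On curved manifolds, Müller [17] compared alternating products of combinatorial and analytic determinants, and Ang, Park, Pfeffer and Sheffield [1] expressed the determinant of a surface through Brownian loops. If the graph is replaced by the exact heat semigroup, an expansion of the form proved here follows from the Mellin transform argument of Meinardus [16]. We know of no earlier theorem that obtains $\det_\zeta\Delta$ from graph determinants on a general closed manifold of dimension at least two, or from random geometric graphs.

**Contributions.** Let $M$ be a closed connected smooth manifold.

1. For uniform Poisson samples we expand the expected log-determinant up to $o(1)$, at every bandwidth asymptotically above the connectivity scale (Theorem 2.1).
2. For arbitrary $\varepsilon$-samplings with $\varepsilon=o(h^{k+1})$ we prove a deterministic expansion (Theorem 2.2). In odd dimensions, a fixed linear combination of finitely many log-determinants then recovers $\log\det_\zeta\Delta$.
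3. For surfaces we compute every term of the deterministic expansion. With geodesic distances, the local terms cancel between Poisson samples of two surfaces of equal area and Euler characteristic. This yields Polyakov's formula (Section 4).

The main idea is to compare a sparse random cloud with a *flat random cloud*, since comparison with the continuum is too inaccurate. We write the log-determinant as an integral over length scales. In volume-preserving coordinates the law of the sample does not depend on the metric, so curvature enters only through the edge weights. We show that the contribution of each scale is a smooth function of these weights, with bounds that are uniform over scales and over configurations. Its Taylor coefficients are curvature invariants, and they absorb the entire sampling bias. The tools are exponential weights in the manner of Combes and Thomas, transport maps as in [10], and the invariance argument familiar from the heat equation [11].

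## 2 The Algorithm

### 2.1 Problem Definition

Let $M$ be a closed connected smooth Riemannian manifold of dimension $k$. We take $\Delta\ge0$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. The function $\zeta(s)=\sum_{i\ge1}\lambda_i^{-s}$ continues analytically to $s=0$, and $\log\det_\zeta\Delta=-\zeta'(0)$.

We treat two settings together.

- In the *extrinsic* setting, $M$ is isometrically embedded in $\mathbb R^d$ and $D(x,y)=\|x-y\|^2$.
- In the *intrinsic* setting, $D$ is any smooth symmetric function on $M\times M$ that is positive off the diagonal and equals the squared geodesic distance near it.

Put $G(x,y)=e^{-D(x,y)/4h^2}$. For a finite measure $\nu$ on $M$, let
$$Q_\nu f(x)=\frac{\int G(x,y)f(y)\,d\nu(y)}{\int G(x,y)\,d\nu(y)} .$$
This reversible Markov operator is of trace class, and $1$ is a simple eigenvalue. The normalized Laplacian is $I-Q_\nu$. Its log-determinant is
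$$F_h(\nu)=\sum_{q\ne1}\log(1-q),$$
where $q$ runs over the eigenvalues of $Q_\nu$. Multiplying $\nu$ by a constant does not change $F_h$. We set $F_h(0)=0$.

For a point cloud $\nu=\sum_p a_p\delta_p$, put $w_{pp'}=a_pa_{p'}G(p,p')$ and $d_p=\sum_{p'}w_{pp'}$, including $p'=p$. The matrix-tree theorem gives
$$e^{F_h(\nu)}=\frac{\sum_p d_p}{\prod_p d_p}\ \sum_{\text{spanning trees }\mathcal T}\ \prod_{pp'\in\mathcal T}w_{pp'}. \tag{2.1}$$

A *local integral of weight $j$* is the integral over $M$ of a polynomial in the curvature tensor and its covariant derivatives that is independent of the choice of orthonormal frames and scales as $(\text{length})^{-j}$. In the extrinsic setting the second fundamental form $\mathrm{II}$ replaces the curvature tensor. The integral is *universal* if the coefficients of the polynomial depend on $M$ only through $k$ and $d$. Weight $0$ gives multiples of the volume. In the intrinsic setting, weight $2$ gives multiples of the total scalar curvature [11].

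**Theorem 2.1** *Let $\nu$ be a Poisson point process on $M$ with intensity $n\cdot\mathrm{vol}$ and equal masses. Put $\rho=nh^k$, and suppose that $h\to0$ and $\rho/\log(1/h)\to\infty$. Then*
$$\mathbb E\,F_h(\nu)=\sum_{\substack{0\le j\le k\\ j\text{ even}}}C_j\,h^{j-k}+\zeta(0)\log h^2+\log\det\nolimits_\zeta\Delta+o(1), \tag{2.2}$$
*where $C_j$ is a universal local integral of weight $j$.*

*For $j<k$, the coefficients of $C_j$ depend only on $\rho$, and $C_j$ stays bounded. For even $k$, the coefficients of $C_k$ depend on $\rho$ and $h$, and $C_k=o(\log(1/h))$. If moreover $\rho\ge(\log(1/h))^{2(k+2)^2}$, then $C_k$ converges to the constant $C_k^\infty$ of Theorem 2.2.*

A finite set $P\subset M\subset\mathbb R^d$ is an *$\varepsilon$-sampling* if every point of $M$ is within $\varepsilon$ of $P$.

**Theorem 2.2** *There are universal local integrals $C_j^\infty$, independent of $h$, such that $F_h(\mathrm{vol})$ has the expansion (2.2) with $C_j=C_j^\infty$. In the extrinsic setting, let $\nu$ be the measure built in Section 2.2 from an $\varepsilon$-sampling. If $h\to0$ and $\varepsilon=o(h^{k+1})$, then $F_h(\nu)$ has this same expansion, uniformly over all $\varepsilon$-samplings.*

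### 2.2 Construction of the Weighted Graph

As in [2], the dimension $k$ is assumed known. We use one mass per point, so that the edge weights are symmetric.

**Algorithm PCDDeterminant**$(P,\varepsilon,h)$

**S1: Net and tangent spaces.** Choose a maximal $\varepsilon$-separated subset $Z\subset P$. For each $z\in Z$, compute a $k$-plane $\widehat T_z$ through $z$ at angle $O(\varepsilon)$ from the tangent space. Fitting a plane to $P\cap B(z,10\varepsilon)$ achieves this [2, Theorem 3.2].

**S2: Area weights.** Let $V_z\subset\mathbb R^d$ be the Voronoi cell of $z$ with respect to $Z$. Assign each point of $P$ to a nearest point of $Z$. Divide the $k$-volume of $V_z\cap\widehat T_z$ equally among the points assigned to $z$. Call the resulting measure $\nu$.

**S3: Determinant.** Return $F_h(\nu)$.

**Lemma 2.3** *For small $\varepsilon$, $\ \mathrm{vol}(V_z\cap\widehat T_z)=(1+O(\varepsilon))\,\mathrm{vol}(V_z\cap M)$.*

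*Proof:* The convex set $V_z$ contains $B(z,\varepsilon/2)$, so its gauge function about $z$ is $(2/\varepsilon)$-Lipschitz. Also $V_z\cap M\subset B(z,2\varepsilon)$. Over the disc of radius $3\varepsilon$ in $\widehat T_z$, the manifold near $z$ is a graph of height $O(\varepsilon^2)$ and slope $O(\varepsilon)$. Projection therefore changes the gauge by $O(\varepsilon)$. So the projection of $V_z\cap M$ lies between the dilates of $V_z\cap\widehat T_z$ by factors $1\pm O(\varepsilon)$. ∎

## 3 Convergence of the Determinant

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $M$ and $D$. The constant $c>0$ may decrease from line to line.

We use the following classical facts [11, 14]. The heat kernel of $M$ has its usual short-time expansion, and is at most $Ct^{-k/2}e^{-c\,\mathrm{dist}^2/t}$ for $t\le1$. The eigenvalues satisfy $\lambda_i\asymp i^{2/k}$. Finally,
$$\mathrm{Tr}\,e^{-t\Delta}\sim\sum_{j\ge0}a_jt^{(j-k)/2},\qquad \zeta(0)=a_k-1,$$
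where $a_j$ is a universal local integral of weight $j$ that vanishes for odd $j$.

### 3.1 Decompose into Scales

Put $L=1/h$, and let $M_L$ be $M$ with all lengths multiplied by $L$. On $M_L$ the bandwidth is $1$ and the Poisson sample has intensity $\rho$. We give each sample point mass $1/\rho$, and we let $\rho=\infty$ stand for the volume measure.

Let $X$ be $M_L$ or $\mathbb R^k$, with distance $d=d(u,v)$. Put $\mathcal E(f)=\iint_{d\le1}(f(u)-f(v))^2$. For $\ell\ge1$,
$$\iint_{d\le\ell}(f(u)-f(v))^2\lesssim\ell^{k+2}\mathcal E(f). \tag{3.1}$$
To see this, parametrize pairs by tangent vectors of length at most $\ell$, and cut each geodesic into $\lceil\ell\rceil$ equal pieces. Then apply the Cauchy-Schwarz inequality and the invariance of Liouville measure, as in [3].

Call a symmetric kernel $w$ on $X$ *regular* if $\mathbf 1_{d\le1}\lesssim w\lesssim e^{-cd^2}$. Let $W$ be its integral operator, and put
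$$m=W1,\qquad E=m-W,\qquad Q=m^{-1}W.$$
Then $m\asymp1$. By (3.1), $\langle Ef,f\rangle=\frac12\iint w\,(f(u)-f(v))^2\asymp\mathcal E(f)$.

A *representation* of a measure $\nu$ on $X$ is a pair $(T,g)$ such that $\nu$ is the image of $g\,du$ under $T$, with $d(Tu,u)\lesssim1$ and $\frac12\le g\le2$. Its kernel
$$w(u,v)=G(Tu,Tv)\,g(u)g(v)$$
is regular. The associated operator $Q$ acts as $Q_\nu$ on functions of $Tu$, and as zero on their orthogonal complement. Hence $\mathrm{Tr}(\omega\,\varphi(Q_\nu))=\mathrm{Tr}((\omega\circ T)\,\varphi(Q))$ for a cutoff function $\omega$ and an analytic $\varphi$ with $\varphi(0)=0$. We identify these two traces.

Suppose $X$ is partitioned into cells of bounded diameter, and each cell has $\nu$-mass within a factor $2$ of its volume. If $\nu$ is atomic or equal to volume on each cell, then it has a representation: cut each atomic cell into pieces proportional to its atoms. We call $\nu$ *$\theta$-close to volume* if it has a representation with $d(Tu,u)\le\theta$ and $|g-1|\le\theta$.

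**Claim 3.1** *Let $\Gamma$ be a smooth kernel whose derivatives of order at most $2k+1$ are $O(e^{-cd^2})$. Then the block of $\Gamma(Tu,Tv)$ between two unit balls at distance $r$ has trace norm $O(e^{-cr^2})$.*

*Proof:* Multiply $\Gamma$ by a smooth cutoff in each variable and expand it in a Fourier series in local coordinates. The coefficients have absolute sum $O(e^{-cr^2})$. After composition with $T$, each term is a bounded operator of rank one. ∎

In particular, on $M_L$ the trace norm of $Q$ is $O(L^k)$.

Fix $\gamma=4k$. For $\tau>0$ put
$$\varphi_\tau(q)=(1+\tau(1-q))^{-\gamma}-(1+\tau)^{-\gamma},\qquad \xi=\sqrt{1+\tau},\qquad z=\frac{\tau}{1+\tau}.$$
The number $\xi$ is the length scale seen by $\varphi_\tau(Q)$. Frullani's integral gives $\int_0^\infty\varphi_\tau(q)\,d\tau/\tau=-\log(1-q)$, and therefore
$$F_h(\nu)=-\int_0^\infty\big(\mathrm{Tr}\,\varphi_\tau(Q_\nu)-\varphi_\tau(1)\big)\frac{d\tau}\tau . \tag{3.2}$$

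The continuum counterpart of the trace is $\Theta(R)=\sum_{i\ge0}(1+R^2\lambda_i)^{-\gamma}$. Integrating the heat trace against $t^{\gamma-1}e^{-t}/(\gamma-1)!$ gives
$$\Theta(R)=\sum_{j\le k}b_jR^{j-k}+O(R)\quad(R\le1),\qquad b_k=a_k. \tag{3.3}$$

**Lemma 3.2** *Let $\nu$ be $\theta$-close to volume on $M_L$, with $\theta$ and $h$ small. For all $\tau>0$,*
$$|\mathrm{Tr}\,\varphi_\tau(Q_\nu)-\mathrm{Tr}\,\varphi_\tau(Q_{\rm vol})|\lesssim\theta z(\xi h)^{-k}. \tag{3.4}$$
*For $\tau\ge1$,*
$$|\mathrm{Tr}\,\varphi_\tau(Q_\nu)-\varphi_\tau(1)-(\Theta(\xi h)-1)|\lesssim(\theta+h+1/\tau)(\xi h)^{-k}. \tag{3.5}$$

*Proof:* Let $\mathsf p$ be the heat kernel of $M_L$ at time $1$. It is regular, with eigenvalues $e^{-h^2\lambda_i}$. By the min-max principle, the top eigenvalues $q_i$ of the operator $Q$ of any regular kernel satisfy $1-q_i\asymp1-e^{-h^2\lambda_i}$.

The kernels of $\nu$ and of volume differ by $O(\theta e^{-cd^2})$. By (3.1), their forms $E$ and their functions $m$ agree up to factors $1+O(\theta)$. Apply min-max from both ends of the spectrum, adding zero eigenvalues where necessary. This pairs the eigenvalues so that $1-q'=(1+O(\theta))(1-q)$. The traces $\mathrm{Tr}\,Q=\int w(u,u)/m(u)\,du$ differ by $O(\theta L^k)$.

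Write $\varphi_\tau(q)=\varphi_\tau'(0)q+\psi(q)$. Since $\varphi_\tau'(0)\lesssim z\xi^{-2\gamma}$, the linear part obeys (3.4). Considering $q\le\frac12$ and $q\ge\frac12$ separately gives
$$(1-q)|\psi'(q)|\lesssim z|q|(1+\tau(1-q))^{-\gamma}.$$
So the remaining difference is at most a constant times
$$\theta z\sum_{q\ne1}(|q|+|q'|)(1+\tau(1-q))^{-\gamma}.$$
The terms with $1-q\ge c$ sum to $O(\xi^{-2\gamma}L^k)$, by the trace norm bound. The others have $h^2\lambda_i\le1$, and their sum is $\lesssim\sum_{i\ge1}(1+\xi^2h^2\lambda_i)^{-\gamma}\lesssim(\xi h)^{-k}$. This proves (3.4).

The heat kernel expansion gives $|G-(4\pi)^{k/2}\mathsf p|\lesssim h^2$. Both kernels have Gaussian bounds, so the difference is $O(he^{-cd^2})$. The same argument therefore compares $Q_{\rm vol}$ with $e^{-h^2\Delta}$, with $h$ in place of $\theta$.

Finally, for $\tau\ge1$ and $y\ge0$,
$$|\varphi_\tau(e^{-y/\xi^2})-(1+y)^{-\gamma}|\lesssim\tau^{-1}(1+y)^{1-\gamma}.$$
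For $y\le\xi^2$ this is Taylor's formula, and for $y>\xi^2$ both terms are $O(y^{-\gamma})$. Summing over $y=\xi^2h^2\lambda_i$, $i\ge1$, proves (3.5). ∎

For the Poisson sample, put
$$\theta=(\log L/\rho)^{1/(2k+4)}, \tag{3.6}$$
with $\theta=0$ if $\rho=\infty$. Partition $M_L$ into cells of diameter at most $\theta$ and volume $\gtrsim\theta^k$. By Chernoff's bound, the sample is $\theta$-close to volume outside an event of probability $O((L/\theta)^ke^{-c\sqrt{\rho\log L}})$. This is smaller than any given negative power of $\rho L$ once $L$ and $\rho/\log L$ are large.

Any cloud of $N$ points satisfies $|\mathrm{Tr}\,\varphi_\tau(Q_\nu)|\lesssim zN$. All its transition probabilities are at least $e^{-CL^2}/N$, so its spectral gap is at least $e^{-CL^2}$. The integral of the absolute value in (3.2) is thus $O(NL^2)$. Consequently the exceptional event contributes $o(1)$ to the expectation of any part of (3.2). Also, (3.4) and (3.5) hold for the expected traces when $\xi h\le1$.

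### 3.2 Estimate Traces Locally

Integrating (3.4) bounds the effect of sampling by $O(\theta L^k)$, which diverges for sparse samples. This section provides the finer estimates that replace it. They are deterministic.

Assume $\xi\le L$. Fix a base point in $X$, and let $|u|$ be a Lipschitz function comparable to the distance from it. Put $e_a=e^{a|u|/\xi}$ and $\|f\|_H^2=\|f\|_2^2+\tau\mathcal E(f)$. Let $\|\cdot\|_{H'}$ be the dual norm. Define the spaces $\mathcal L_a$, $H_a$ and $H_a'$ by the norms $\|e_af\|_2$, $\|e_af\|_H$ and $\|e_af\|_{H'}$.

**Lemma 3.3** *There is $a_*>0$ such that the following hold for $|a|\le a_*$ and each fixed $0<\delta\le a_*$, with constants independent of $\tau$ and $L$.*

*(a) If a symmetric kernel is bounded in absolute value by $\Lambda e_\delta(u)e^{-cd^2}$, then its operators $W,m:\mathcal L_a\to\mathcal L_{a-\delta}$ and $\tau E:H_a\to H'_{a-\delta}$ have norm $O(\Lambda)$.*

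*(b) For a regular kernel, $\mathcal R=(m+\tau E)^{-1}:H_a'\to H_a$ has norm $O(1)$.*

*(c) The $i$-th singular value of the inclusion $H_a\to\mathcal L_{a-\delta}$ is $O(i^{-1/(2k)}+\xi^{-1})$.*

*Proof:* For $f=e_{-a}f_0$ we have
$$\big|e_a(u)(f(u)-f(v))-(f_0(u)-f_0(v))\big|\lesssim|a|\,\xi^{-1}e^{Cd}\,|f_0(v)|.$$
Insert this in both factors of the bilinear form of $E$, and use (3.1) and $\tau\le\xi^2$. This gives the bound on $\tau E$ in (a). The bounds on $W$ and $m$ follow from Schur's test.

For a regular kernel the same computation gives
$$\langle(m+\tau E)e_{-a}f_0,\,e_af_0\rangle\ge(c-C|a|)\|f_0\|_H^2 .$$
The Lax-Milgram lemma proves (b).

For (c), let $\xi^{-1}\le\eta\le1$. Partition $X$ into cells of diameter $\lesssim\eta\xi$ and volume $\gtrsim(\eta\xi)^k$. Only $O(\eta^{-2k})$ of them meet $\{|u|\le\xi/\eta\}$, and elsewhere $e_{-\delta}\lesssim\eta$. If $f_0$ has mean zero on each of these cells, then (3.1) gives
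$$\|e_{-\delta}f_0\|_2^2\lesssim\eta^2\|f_0\|_2^2+\eta^2\xi^2\mathcal E(f_0)\lesssim\eta^2\|f_0\|_H^2 .$$
So the inclusion has norm $O(\eta)$ on a subspace of codimension $O(\eta^{-2k})$. ∎

**Lemma 3.4** *Fix a measure on $\mathbb R^k$ that has a representation. Let $G_s\gtrsim e^{-Cd^2}$ be a smooth family of symmetric kernels such that $\partial_s^jG_s$ and each of its derivatives in $(u,v)$ are $O((1+|u|)^je^{-cd^2})$. Let $Q_s$ be the associated operators. Let $\omega_s$ be a smooth family of functions supported in $|u|\lesssim\xi$, with $|\partial_s^j\omega_s|\lesssim\xi^j$. Then*
$$\big|\partial_s^j\,\mathrm{Tr}\big(\omega_s\varphi_\tau(Q_s)\big)\big|\lesssim z\,\xi^j\qquad(0\le j\le k+1).$$

*Proof:* We have $(1+\tau(I-Q))^{-1}=\mathcal Rm$ and $\mathcal Rm-\xi^{-2}=zQ\mathcal Rm$. Hence
$$\omega\,\varphi_\tau(Q)=z\sum_{l=1}^{\gamma}\big[\omega m^{-1}W\big]\,\big[\xi^{-2(\gamma-l)}(\mathcal Rm)^l\big]. \tag{3.7}$$
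Differentiate by the product rule, using $\partial_s\mathcal R=-\mathcal R\,\partial_s(m+\tau E)\,\mathcal R$. Since $(1+|u|)^j\lesssim\xi^je_\delta$, Lemma 3.3(a) applies to the $j$-th derivative of the kernel with $\Lambda\lesssim\xi^j$. Thus each derivative costs a factor $\xi$ and lowers the exponent $a$ by at most $\delta$. We choose $\delta$ so small that all exponents below stay in $[-a_*,0]$, and we factor out the total cost $\xi^j$.

By Lemma 3.3, each factor $\mathcal Rm$, differentiated or not, maps one weighted space $\mathcal L_a$ to another with singular values $O(i^{-1/(2k)}+\xi^{-1})$. The $(li)$-th singular value of a product of $l$ operators is at most the product of their $i$-th singular values. So the second bracket in (3.7) becomes an operator $Y:\mathcal L_0\to\mathcal L_{-a_*}$ with
$$s_i(Y)\lesssim(i^{-1/(2k)}+\xi^{-1})^\gamma\lesssim i^{-2}+\xi^{-k}.$$

The first bracket becomes an operator $A:\mathcal L_{-a_*}\to\mathcal L_0$. Because $\omega$ is supported in $|u|\lesssim\xi$, it has operator norm $O(1)$. By Claim 3.1 it has trace norm $O(\xi^k)$. Therefore
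$$|\mathrm{Tr}(AY)|\le\sum_is_i(A)s_i(Y)\lesssim\|A\|+\xi^{-k}\|A\|_1\lesssim1 .$$
The same bounds for one more derivative justify differentiating under the trace. ∎

**Lemma 3.5** *Let $w_1,w_2$ be kernels of represented measures on $M_L$ and $\mathbb R^k$, built from smooth kernels as in Claim 3.1 and both regular. Suppose a volume-preserving chart of bounded distortion identifies $\Omega=\{|u|<r_0L\}\subset\mathbb R^k$ with a subset of $M_L$, where $r_0>0$ is fixed. Suppose $w_1=w_2$ on $\Omega\times\Omega$. If $\omega$ is bounded and supported in $|u|\le C\xi\le r_0L/4$, then*
$$|\mathrm{Tr}(\omega\varphi_\tau(Q_1))-\mathrm{Tr}(\omega\varphi_\tau(Q_2))|\lesssim ze^{-cL/\xi}.$$

*Proof:* Choose the functions $|u|$ on the two spaces to agree on $\Omega$. Let $\beta$ be an $O(1/L)$-Lipschitz cutoff that equals $1$ for $|u|\le r_0L/2$ and $0$ for $|u|\ge3r_0L/4$. Multiplication by $\beta$ carries functions from one space to the other, and is bounded in all the weighted norms.

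Split each $w_i$ into its restriction to $|u|,|v|\le r_0L/2$ and a remainder. The restrictions cancel in the commutators
$$\beta W_1-W_2\beta,\qquad \beta m_1-m_2\beta,\qquad \mathcal C=\beta(m_1+\tau E_1)-(m_2+\tau E_2)\beta .$$
The remainders satisfy Lemma 3.3(a) with $\Lambda\lesssim e^{-cL/\xi}$. Also $\beta\mathcal R_1-\mathcal R_2\beta=-\mathcal R_2\mathcal C\mathcal R_1$, and similarly for $m^{-1}$. By Claim 3.1, the rows of $\beta W_1-W_2\beta$ in the support of $\omega$ form an operator $\mathcal L_{-a_*}\to\mathcal L_0$ of trace norm $O(e^{-cL^2})$.

Write $\omega=\omega\beta$ in (3.7) for $Q_1$, and move $\beta$ to the right one factor at a time. By cyclicity of the trace, the final term is $\mathrm{Tr}(\omega\varphi_\tau(Q_2))$. Each error term contains one commutator. It is bounded exactly as a first derivative was in Lemma 3.4, with $e^{-cL/\xi}$ in place of the factor $\xi$. ∎

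### 3.3 Expand at Each Scale

**Theorem 3.6** *There are constants $R_0,\rho_0>0$ and universal local integrals $I_j(\tau,\rho)$ of weight $j$, which vanish for odd $j$ and satisfy $|I_j|\lesssim z$, with the following property. If $\xi h\le R_0$ and $\rho_0\log L\le\rho\le\infty$, then*
$$\mathbb E\,\mathrm{Tr}\,\varphi_\tau(Q_\nu)=\sum_{j\le k}I_j(\tau,\rho)\,(\xi h)^{j-k}+O(z\,\xi h). \tag{3.8}$$

*Proof:* **Localization.** Fix a smooth function $\vartheta\ge0$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes beyond $1$. For $x,y\in M$ and small $R$ put
$$\omega_{x,R}(y)=\frac{\vartheta(\mathrm{dist}(x,y)/R)}{R^{-k}\int_M\vartheta(\mathrm{dist}(x',y)/R)\,dx'} .$$
Then $R^{-k}\int_M\omega_{x,R}\,dx=1$. Taking $R=\xi h$ gives
$$\mathrm{Tr}\,\varphi_\tau(Q_\nu)=(\xi h)^{-k}\int_M\mathrm{Tr}\big(\omega_{x,\xi h}\,\varphi_\tau(Q_\nu)\big)\,dx. \tag{3.9}$$

**Coordinates.** Fix $x$ and an orthonormal frame at $x$. Let $J(v)$ be the volume density in normal coordinates. The radial change of variables
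$$v\mapsto v\,\Big(k\int_0^1J(tv)\,t^{k-1}dt\Big)^{1/k}$$
turns Riemannian volume into Lebesgue measure. Let $\Psi$ be the resulting smooth parametrization of a neighborhood of $x$ by a ball $B(0,4r_0)$, where $r_0$ is small and independent of $x$.

Choose a radial cutoff $0\le\beta_0\le1$, compactly supported in this ball and equal to $1$ on $B(0,2r_0)$. Define on $\mathbb R^k\times\mathbb R^k$
$$\widetilde D(u,v)=|u-v|^2+\beta_0(u)\beta_0(v)\big(D(\Psi u,\Psi v)-|u-v|^2\big).$$
Then $\widetilde D\asymp|u-v|^2$. By Taylor's formula, $\widetilde D$ is a quadratic form in $u-v$ whose coefficients are smooth functions of $(u,v)$ with bounded derivatives. Put
$$G_s(u,v)=e^{-\widetilde D(su,sv)/4s^2},\qquad \omega_s(u)=\omega_{x,\xi|s|}(\Psi(su)).$$
Both families extend smoothly across $s=0$, and $\omega_s(u)$ is a smooth function of $(\xi s,u/\xi)$. They satisfy the hypotheses of Lemma 3.4 for $|s|\le R_0/\xi$, uniformly in $x$.

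**The flat cloud.** Take a Poisson process of intensity $\rho$ on $\mathbb R^k$, with masses $1/\rho$. Take a grid of cubes of diameter $1$, moved by an independent uniformly random orthogonal map. In each cube whose mass is not within a factor $2$ of its volume, replace the points by Lebesgue measure. Call the result $\mu$. For $\rho=\infty$, let $\mu$ be Lebesgue measure.

The measure $\mu$ always has a representation. Its law is $O(k)$-invariant and depends only on $k$ and $\rho$. Form $Q_s$ from $G_s$ and $\mu$, and put
$$\Phi_x(s)=\mathbb E\,\mathrm{Tr}\big(\omega_s\varphi_\tau(Q_s)\big).$$
By Lemma 3.4,
$$\Phi_x(h)=\sum_{j\le k}U_j(x)\,(\xi h)^j+O(z(\xi h)^{k+1}),\qquad U_j=\frac{\Phi_x^{(j)}(0)}{j!\,\xi^j}=O(z). \tag{3.10}$$

**Coupling.** Since $\Psi$ preserves volume, the sample pulls back under $u\mapsto\Psi(hu)$ to a Poisson process of intensity $\rho$. We may take it to be the restriction of the process that defines $\mu$.

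Complete the images of the cubes that meet $\Omega=\{|u|<r_0L\}$ to a partition of $M_L$ into cells of bounded diameter and of volume bounded below. Outside an event of probability $O(L^ke^{-c\rho})$, every cell has mass within a factor $2$ of its volume. In that case $\nu$ and $\mu$ have representations whose kernels agree on $\Omega\times\Omega$, and Lemma 3.5 applies.

On the exceptional event, the two local traces are $O(zN)$ and $O(z)$, where $N$ is the sample size. For large $\rho_0$ we obtain
$$\mathbb E\,\mathrm{Tr}\big(\omega_{x,\xi h}\,\varphi_\tau(Q_\nu)\big)=\Phi_x(h)+O(z(\xi h)^{k+1}).$$
Together with (3.9) and (3.10), this proves (3.8) with $I_j=\int_MU_j$.

**Invariance.** The functions $G_0$ and $\omega_0$ do not depend on $M$. The $i$-th derivatives of $G_s$ and $\omega_s$ at $s=0$ are finite sums of fixed functions, multiplied by universal polynomials of weight $i$ in the curvature (or $\mathrm{II}$) and its covariant derivatives at $x$. By (3.7), $\Phi_x^{(j)}(0)$ is a sum of expressions multilinear in these derivatives, of total order $j$. So $U_j$ is a polynomial of weight $j$, with coefficients depending only on $\tau$, $\rho$ and the dimensions.

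A change of frame composes $G_s$ and $\omega_s$ with an orthogonal map. This leaves $\Phi_x$ unchanged, because the law of $\mu$ is invariant. Replacing $s$ by $-s$ has the same effect as $u\mapsto-u$. Hence $\Phi_x$ is even, and $U_j=0$ for odd $j$. ∎

The integrals $I_j$ do not depend on $h$. We can therefore identify them at large scales by testing (3.8) at a different bandwidth.

**Lemma 3.7** *Let $L$ and $\rho/\log L$ be large, let $\theta$ be given by (3.6), and let $\xi\le L^2$. Then*
$$|I_j(\tau,\rho)-b_j|\lesssim(\theta+\xi^{-1})^{1/(k+1)}\quad(\tau\ge1), \tag{3.11}$$
$$|I_j(\tau,\rho)-I_j(\tau,\infty)|\lesssim z\,(\theta+h)^{1/(k+1)}. \tag{3.12}$$

*Proof:* Put $R_1=(\theta+\xi^{-1})^{1/(k+1)}$. We may assume that $R_1$ is small, since otherwise (3.11) is trivial.

For $R\in[R_1,2R_1]$, use the bandwidth $h'=R/\xi$ and keep $\rho$ unchanged. We have $1/h'\le\xi^2\le L^4$, so the corresponding value of (3.6) is $O(\theta)$. Comparing (3.8) with (3.5) and (3.3) gives
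$$\sum_{j\le k}(I_j-b_j)R^{j-k}=O\big(R+(\theta+\xi^{-1})R^{-k}\big)=O(R_1).$$
The functions $t^{j-k}$ are linearly independent on $[1,2]$. So $|I_j-b_j|R_1^{j-k}\lesssim R_1$, which implies (3.11).

For (3.12), take $R_1=(\theta+h)^{1/(k+1)}$, so that $1/h'\le L^3$. Subtract the expansions (3.8) for $\rho$ and for $\infty$, and use (3.4) in the same way. ∎

### 3.4 Proof of Theorems 2.1 and 2.2

Let $\kappa=1+\frac12+\dots+\frac1{\gamma-1}$. For $k/2<\mathrm{Re}\,s<\gamma$,
$$2\int_0^\infty(\Theta(R)-1)R^{2s}\frac{dR}R=\zeta(s)\,\frac{\Gamma(s)\Gamma(\gamma-s)}{\Gamma(\gamma)} .$$
The last factor is $s^{-1}-\kappa+O(s)$ near $s=0$. Split the integral at $R=r$, continue it to $s=0$ using (3.3), and compare constant terms. This gives
$$2\int_r^\infty(\Theta-1)\frac{dR}R=\sum_{j<k}\frac{2b_jr^{j-k}}{k-j}+\zeta'(0)-\zeta(0)(\kappa+\log r^2)+O(r). \tag{3.13}$$
A direct integration gives, as $\tau_0\to\infty$,
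$$\int_0^{\tau_0}\varphi_\tau(1)\frac{d\tau}\tau=\log\tau_0+\kappa+o(1). \tag{3.14}$$

**Proof of Theorem 2.1.** We allow $\rho=\infty$. Define
$$C_j=-\int_0^\infty\xi^{j-k}I_j(\tau,\rho)\frac{d\tau}\tau\quad(j<k),\qquad C_k=-\int_0^{L^2}\big(I_k(\tau,\rho)-a_k\varphi_\tau(1)\big)\frac{d\tau}\tau .$$
These integrals converge because $|I_j|\lesssim z$, and for $j<k$ they are bounded uniformly in $\rho$. They vanish for odd $j$. They are universal local integrals, since those of a given weight form a finite-dimensional space.

Fix a small $r>0$, and split the expectation of the integral in (3.2) at $\tau_0=r^2L^2$. The terms $o(1)$ below refer to $h\to0$ with $r$ fixed.

By (3.5) and the substitution $\tau=R^2L^2$, the part $\tau>\tau_0$ converges to the left side of (3.13).

For $\tau<\tau_0$ we use Theorem 3.6. Its error term integrates to $O(r)+o(1)$. By (3.11), $I_j(R^2L^2,\rho)\to b_j$ for each fixed $R>0$. For $j<k$, dominated convergence on the range $\tau>\tau_0$ therefore gives
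$$\int_0^{\tau_0}I_j\,(\xi h)^{j-k}\frac{d\tau}\tau=-C_jh^{j-k}-\frac{2b_jr^{j-k}}{k-j}+o(1).$$

For $j=k$, the range $\tau_0<\tau<L^2$ contributes $o(1)$ to $C_k$, again by (3.11). Using (3.14) and $a_k-1=\zeta(0)$,
$$\int_0^{\tau_0}\big(I_k-\varphi_\tau(1)\big)\frac{d\tau}\tau=-C_k+\zeta(0)\big(\log r^2+\log L^2+\kappa\big)+o(1).$$

When these parts are added, the powers of $r$, the terms $\log r^2$ and the terms $\kappa$ all cancel. What remains is
$$-\mathbb E\,F_h(\nu)=-\sum_{j\le k}C_jh^{j-k}+\zeta(0)\log L^2+\zeta'(0)+O(r)+o(1).$$
No $C_j$ depends on $r$. Letting $r\to0$ proves (2.2).

It remains to estimate $C_k$. For $\rho=\infty$, (3.11) holds with $\theta=0$ for every $\tau\ge1$. So the integral
$$C_k^\infty=-\int_0^\infty\big(I_k(\tau,\infty)-a_k\varphi_\tau(1)\big)\frac{d\tau}\tau \tag{3.15}$$
converges. By (3.11) and (3.12),
$$|C_k-C_k^\infty|\lesssim(\theta+h)^{1/(k+1)}\log L .$$
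This is always $o(\log L)$. By (3.6), it is $o(1)$ when $\rho\ge(\log L)^{2(k+2)^2}$. ∎

**Proof of Theorem 2.2.** The case $\rho=\infty$ above is the expansion of $F_h(\mathrm{vol})$.

For an $\varepsilon$-sampling, cut each set $V_z\cap M$ into parts of equal volume and send them to the points assigned to $z$. By Lemma 2.3, this shows that $\nu$, rescaled to $M_L$, is $\theta$-close to volume with $\theta=O(\varepsilon/h)$. Integrating (3.4) gives
$$|F_h(\nu)-F_h(\mathrm{vol})|\lesssim\varepsilon h^{-k-1}=o(1).\qquad∎$$

## 4 Applications

**Odd dimensions.** Here $C_k^\infty=0$ and $\zeta(0)=-1$. The divergent terms can be eliminated without knowing their coefficients, by using $(k+3)/2$ bandwidths. Let $\sum_ic_iy^i$ be the polynomial of degree $(k+1)/2$ that equals $1$ at $y=1$ and vanishes at $y=2^{-1},2^{-3},\dots,2^{-k}$. Put $\widetilde F_h=F_h(\nu)+\log h^2$. Under the hypotheses of Theorem 2.2,
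$$\sum_ic_i\widetilde F_{2^ih}\longrightarrow\log\det\nolimits_\zeta\Delta .$$
For a 3-manifold the estimator is $(\widetilde F_h-10\widetilde F_{2h}+16\widetilde F_{4h})/7$.

**Surfaces.** Let $k=2$. Write $A$ for the area, $K$ for the Gauss curvature and $\chi$ for the Euler characteristic. In the extrinsic setting, let $\mathcal W=\frac14\int_M|\mathrm{tr}\,\mathrm{II}|^2$ be the Willmore energy. Put $\zeta_3=\sum_{l\ge1}l^{-3}$.

**Theorem 4.1** *For a closed connected surface in $\mathbb R^d$ and $\varepsilon$-samplings with $\varepsilon=o(h^3)$, the output of the algorithm is*
$$F_h=-\frac{\pi A}{24h^2}+\Big(\frac\chi6-1\Big)\log h^2+\log\det\nolimits_\zeta\Delta-\frac{\pi^2\chi}{36}+\Big(\frac{\pi^2}3-\zeta_3\Big)\Big(\frac{\mathcal W}{4\pi}-\frac\chi6\Big)+o(1).$$
*In the intrinsic setting, $F_h(\mathrm{vol})$ has the same expansion without the last product.*

*Proof:* We have $a_2=\chi/6$, so it suffices to compute $C_0^\infty$ and $C_2^\infty$. In normal coordinates on $M$,
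$$\|\exp_xv-x\|^2=|v|^2-\tfrac1{12}|\mathrm{II}(v,v)|^2+O(|v|^5),$$
and the heat kernel at time $t$ is $(4\pi t)^{-1}e^{-|v|^2/4t}(1+K|v|^2/12+Kt/3+\cdots)$.

Hence on $M_L$, with $v$ now the rescaled displacement, the kernel of $Q=Q_{\rm vol}$ is
$$\mathsf p\cdot\big(1+h^2(V(v)-\overline V)\big)+O(h^{5/2}e^{-cd^2}),\qquad V(v)=\frac{|\mathrm{II}(v,v)|^2}{48}-\frac{K|v|^2}{12}.$$
Here $\overline V$ is the mean of $V$ for $v\sim N(0,2I)$. The error bound comes from interpolating a uniform $O(h^3)$ bound with the Gaussian bounds. In the intrinsic setting the term with $\mathrm{II}$ is absent.

The operator $Q-\mathsf p$ has norm $O(h^2)$ and Hilbert-Schmidt norm $O(h)$. Therefore
$$\mathrm{Tr}\,Q^l-\mathrm{Tr}\,\mathsf p^l=l\,\mathrm{Tr}\big(\mathsf p^{l-1}(Q-\mathsf p)\big)+O\big(l^2h^2(1+Ch^2)^l\big),$$
and the first term on the right is $O(l)$. The product of the flat heat kernels at times $1$ and $l-1$ has mass $1/(4\pi l)$ and variance $\sigma^2=2(1-1/l)$ per coordinate. For $l=1$ it is a point mass. For $v\sim N(0,\sigma^2I)$, Wick's formula and the Gauss equation give
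$$\mathbb E|\mathrm{II}(v,v)|^2=\sigma^4\big(3|\mathrm{tr}\,\mathrm{II}|^2-4K\big).$$
By the Gauss-Bonnet theorem, $\mathrm{Tr}\,Q^l-\mathrm{Tr}\,\mathsf p^l$ thus converges as $h\to0$ to
$$\delta_l=\frac1{4\pi}\int_M(\mathbb EV-\overline V)=\Big(\frac{\mathcal W}{4\pi}-\frac\chi6\Big)\Big(\frac1{l^2}-\frac2l\Big)+\frac{\chi}{6l}.$$

Write $\varphi_\tau(q)=\sum_{l\ge1}c_l(\tau)q^l$. The coefficients are positive, decay geometrically for fixed $\tau$, and satisfy $\int_0^\infty c_l\,d\tau/\tau=1/l$. Also $\mathrm{Tr}\,\mathsf p^l=A/(4\pi lh^2)+\chi/6+O(lh^2)$. Fix $\tau$, let $h\to0$, and compare with (3.8). By dominated convergence,
$$\xi^{-2}I_0(\tau,\infty)=\sum_l\frac{c_l(\tau)A}{4\pi l},\qquad I_2(\tau,\infty)-a_2\varphi_\tau(1)=\sum_lc_l(\tau)\delta_l .$$
Integrating in $\tau$ gives $C_0^\infty=-\pi A/24$ and, by (3.15), $C_2^\infty=-\sum_l\delta_l/l$. ∎

**Polyakov's formula.** In the intrinsic setting, the only local integrals of weight $0$ and $2$ on a surface are multiples of $A$ and $\chi$. Theorem 2.1 therefore gives a limit with no counterterms.

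**Corollary 4.2** *Let $M$ and $M'$ be closed connected surfaces with equal area and Euler characteristic, in the intrinsic setting. Let $\nu$ and $\nu'$ be Poisson samples of the same intensity $n$. If $h\to0$ and $nh^2/\log(1/h)\to\infty$, then*
$$\mathbb E\,F_h(\nu')-\mathbb E\,F_h(\nu)\longrightarrow\log\det\nolimits_\zeta\Delta_{M'}-\log\det\nolimits_\zeta\Delta_M .$$

If the metric of $M'$ is $e^{2\phi}$ times that of $M$, then by Polyakov's formula [19, 18] the limit is
$$-\frac1{12\pi}\int_M\big(|\nabla\phi|^2+2K\phi\big).$$

Among metrics of given area on the 2-sphere, the round metric is the unique maximizer of $\det_\zeta\Delta$ up to isometry [18]. So in this regime, the expected logarithm of the normalized tree count (2.1) is eventually larger for the round sphere than for any fixed non-round sphere of the same area.

## 5 Discussion

The eigenvalues of the graph Laplacian that do not approximate those of $\Delta$ affect its log-determinant only through finitely many local curvature integrals. For sparse random samples this remains true in the mean, even though the sampling error in individual eigenvalues is far too large to be summed.

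The results have several limits. Theorem 2.1 concerns the expectation and makes no claim about fluctuations. Its sample is uniform, and Theorem 2.2 needs a much denser sample. Both theorems use symmetric weights, so they do not cover the original matrix of [2], whose area weights vary from row to row.

The main open case is that of bounded $\rho$, together with related models such as the Poisson-Delaunay triangulation. Lemmas 3.4 and 3.5 do not require the randomness to vanish. However, one would have to control the holes in the sample, and to replace Lemma 3.2 by a stochastic homogenization theorem on $M$. It would also be interesting to treat differential forms, which would express analytic torsion through point clouds.
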